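# Error Feedback under $(L_0,L_1)$-Smoothness: The Limits of Normalization and Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth nonconvex problems, the error feedback method EF21 decreases the expected squared gradient norm at the rate $O(1/K)$. Under $(L_0,L_1)$-smoothness, Khirirat et al. (2024) proved that its normalized version decreases the expected gradient norm at the rate $O(1/\sqrt K)$. We determine how far this first-moment guarantee can be strengthened.

For the normalized method it cannot be strengthened: with the best constant stepsize, every moment of order $p\in[1,2]$ has worst-case rate $\widetilde\Theta(K^{-1/2})$. We then let the step length be any continuous nondecreasing function of the norm of the gradient estimator. Such a rule can reach the EF21 rate $K^{-p/2}$ **if and only if $p\le 4/3$**. For $4/3<p\le2$, the optimal rate is exactly $\Theta\big((K^2\log K)^{-1/3}\big)$, and clipping attains it.

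The obstruction disappears for one client, for smooth functions, and for deterministic compressors. Finally, we show that normalizing by the average norm of the clients' estimators restores the $O(1/K)$ mean-square rate, with a stepsize that does not depend on $K$.

## 1 Introduction

In distributed training, clients often compress their messages to save bandwidth. Biased compression can make gradient descent diverge, and error feedback is the standard remedy. For smooth nonconvex problems and $\alpha$-contractive compressors, EF21 (Richtárik et al., 2021) guarantees
$$\frac1{K+1}\sum_{k=0}^K\mathbb E\|\nabla f(x^k)\|^2=O\Big(\frac1{\alpha K}\Big).\tag{1}$$

Many learning objectives are better described by $(L_0,L_1)$-smoothness (Zhang et al., 2020), which lets the curvature grow with the gradient. For this setting, Khirirat et al. (2024) introduced ‖EF21‖, which takes steps of fixed length along the EF21 direction. Without assuming that the clients are similar, they proved
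$$\min_{k\le K}\mathbb E\|\nabla f(x^k)\|=O(1/\sqrt K).\tag{2}$$

The two rates agree once Jensen's inequality is applied to (1), but the guarantees differ. By (1), some iterate has a gradient of constant size with probability only $O(1/K)$, whereas (2) gives $O(1/\sqrt K)$. The difference could come from the analysis, from normalization, or from the problem class. We therefore ask: *for which $p\in[1,2]$ can error feedback achieve $\mathbb E\|\nabla f(x^k)\|^p=O(K^{-p/2})$ under generalized smoothness?*

### 1.1 Contributions

Let $N=\alpha K$. We call an update *radial* if it moves along the EF21 direction by a distance that depends only on the norm of the aggregated estimator.

- **Normalization stops at $p=1$.** For every constant stepsize, there is an instance on which all iterates of ‖EF21‖ have $p$-th moment $\Omega((N\log N)^{-1/2})$. This is tight up to a factor $\sqrt{\log N}$.

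- **Radial rules stop at $p=4/3$.** Every continuous nondecreasing radial rule has worst-case $p$-th moment $\Omega((N^2\log N)^{-1/3})$, even if it is tuned to $K$ and all problem parameters. For the criterion in (1), the same dependence on $K$ is forced by ordinary random sparsification in dimension two.

- **Clipping is the optimal radial rule.** It attains $O(N^{-p/2})$ for $p\le4/3$. For $p>4/3$, it matches the lower bound, including the logarithm and the dependence on $\alpha$.

- **A different normalizer reaches $p=2$.** We introduce CN-EF21, which divides by the average of the clients' norms instead of the norm of their average. It satisfies (1) under the assumptions used for (2).

| Method | Smoothness | Worst-case $\min_k\mathbb E\Vert\nabla f(x^k)\Vert^2$ | $p\in[1,2]$ with rate $N^{-p/2}$ |
|---|---|---|---|
| EF21 (Richtárik et al., 2021) | $L$ | $O(1/N)$ | all |
| ‖EF21‖ (Khirirat et al., 2024) | $(L_0,L_1)$ | $\widetilde\Theta(N^{-1/2})$ (**new**) | only $p=1$ |
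| Best radial rule (clipping) | $(L_0,L_1)$ | $\Theta((N^2\log N)^{-1/3})$ (**new**) | only $p\le4/3$ |
| CN-EF21 (**new**) | $(L_0,L_1)$ | $O(1/N)$ | all |

**Table 1:** Rates for $n\ge2$ clients. Up to logarithms, the last three rows need $\epsilon^{-4}/\alpha$, $\epsilon^{-3}/\alpha$ and $O(\epsilon^{-2}/\alpha)$ iterations to reach $\mathbb E\|\nabla f\|^2\le\epsilon^2$.

## 2 Related Works

**Error feedback.** The mechanism goes back to Seide et al. (2014). Among successors of ‖EF21‖, Sadiev et al. (2025) analyze decreasing stepsizes for smooth functions and bound the first moment. Gruntkowska et al. (2025) extend EF21 to general norms. They obtain mean-square bounds under smoothness and first-moment bounds under generalized smoothness.

**Lower bounds.** For smooth problems, Huang et al. (2022) prove an $\Omega(1/(\alpha K))$ mean-square lower bound for zero-respecting methods. Oracle complexity under $(L_0,L_1)$-smoothness is studied by Liang and Luo (2026) for a single nonconvex objective, and by Rudomanov et al. (2026) for convex finite sums. Like us, the latter exploit the fact that components can be highly curved where their average has a small gradient. Our lower bounds concern a narrower class of methods and are polynomially larger than $1/(\alpha K)$.

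**Gradient clipping and normalization.** The closest result is Theorem 6 of Hübler et al. (2024). It shows that normalized SGD, tuned for the first moment, has a time-averaged squared gradient norm of order at least $K^{-1/2}$. That theorem does not cover the best iterate or other step rules, and Theorem 4 below shows that a radial rule avoids the loss on one node. Demidovich et al. (2024) use server-side smoothed clipping for federated methods without compression. Their analysis also tracks individual client gradient norms.

**Proof techniques.** Hutzenthaler et al. (2011) showed that exponentially rare trajectories can destroy the moments of Euler schemes, and our lower bounds use this principle. Hiding oscillations between iterates is a standard device; see, e.g., Hübler et al. (2024, Theorem 2). Our upper bounds reweight the EF21 and ‖EF21‖ Lyapunov functions by powers of the objective. The analysis of clipping also uses an exit time from a sublevel set, as in Li et al. (2023).

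## 3 Preliminaries

**Notations.** Norms are Euclidean. We write $G_k=\|\nabla f(x^k)\|$, $N=\alpha K$, and $\theta=1-\sqrt{1-\alpha}\in[\alpha/2,\alpha]$. The symbols $c,C,N_0$ denote positive absolute constants.

**Problem formulation.** We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where client $i$ computes exact gradients of $f_i$.

**Assumptions.** We use the assumptions of Khirirat et al. (2024, Theorem 1), with a name for the initial gap.

**Assumption 1 (Lower Boundedness).** Each $f_i^{\inf}=\inf f_i$ is finite, and $f(x^0)-\frac1n\sum_if_i^{\inf}\le D$.

**Assumption 2 (Generalized Smoothness).** For all $i$ and all $x,y$,
$$\|\nabla f_i(x)-\nabla f_i(y)\|\le\Big(L_0+L_1\sup_{u\in[x,y]}\|\nabla f_i(u)\|\Big)\|x-y\|.$$

**Assumption 3 (Contractive Compressor).** The compressor $\mathcal C^k$ is drawn independently of the past, and $\mathbb E\|\mathcal C^k(v)-v\|^2\le(1-\alpha)\|v\|^2$ for all $v$.

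An *instance* consists of functions, a starting point and compressors satisfying these assumptions with given $L_0,L_1,D>0$ and $\alpha\in(0,1]$. Our upper bounds allow any dependence between the clients' draws within an iteration.

A *profile* is a function $s:[0,\infty)\to[0,\infty)$ with $s(0)=0$. It is *regular* if it is nondecreasing, and continuous on $(0,\infty)$. A profile may depend on $K$ and on all problem parameters.

> **Algorithm 1: Radial Error Feedback**
>
> Set $g_i^0=\nabla f_i(x^0)$. For $k=0,1,\dots$:
> 1. The server forms $g^k=\frac1n\sum_ig_i^k$.
> 2. It sets $x^{k+1}=x^k-s(\|g^k\|)\,g^k/\|g^k\|$, with no move if $g^k=0$.
> 3. Client $i$ sends $\mathcal C^{k+1}(\nabla f_i(x^{k+1})-g_i^k)$, which is added to $g_i^k$ to give $g_i^{k+1}$.

EF21 has $s(r)=\gamma r$, ‖EF21‖ has $s(r)=\ell$ for $r>0$, and clipping has $s(r)=\min\{\gamma r,\ell\}$. These profiles are regular, as are smoothed normalization $\ell r/(b+r)$ and partial normalization $\gamma r^\beta$.

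## 4 Lower Bounds for Radial Error Feedback

**Theorem 1 (Lower Bound for Radial Rules).** *Let $L_0,L_1,D>0$, $n\ge2$, $\alpha\le1/2$ and $N\ge\max\{N_0,1/\alpha\}$. For every regular profile, there is an instance in $\mathbb R^6$ on which Algorithm 1 satisfies, for all $p\in[1,2]$,*
$$\min_{k\le K}\mathbb E\,G_k^p\ \ge\ \frac{c\,(L_1D)^p}{(N^2\log N)^{1/3}}.$$
*For ‖EF21‖ with any constant stepsize, the right-hand side can be replaced by $c\,(L_1D)^p/\sqrt{N\log N}$. Both statements hold whether the clients share the compressor's randomness or draw it independently.*

Theorem 1 excludes the rate $N^{-p/2}$ for ‖EF21‖ when $p>1$, and for all regular profiles when $p>4/3$. It also applies when $g_i^0$ is produced by a compressor $\mathcal C^0$ from an arbitrary $g_i^{-1}$, since $\mathcal C^0$ can be the identity.

**Origin of the exponent.** Let $\ell$ be the step length on unit gradients. The proof combines two effects.

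First, crossing a steep slope takes about $1/\ell$ iterations. One small compression error near a ridge randomizes when the crossing happens. Every iterate is then on the slope with probability about $1/(\ell K)$, so $\ell$ should be large.

Second, with probability about $\exp(-\alpha\log N/\ell)$, compression pushes the method into a region where the client gradients are huge and nearly cancel. From there it can be steered uphill deterministically, and the objective grows like $\exp(k\ell^2/\alpha)$. This forces $\ell^3K\lesssim\alpha^2\log N$.

The compressors in Theorem 1 are built for the instance. For the averaged criterion in (1), a standard compressor suffices, and the profile need not be regular.

**Theorem 2 (Lower Bound with Random Sparsification).** *Let $L_0,L_1,D>0$, $n,d\ge2$ and $K\ge N_0$. Let the compressor keep a uniformly random set of coordinates, common to all clients, of a fixed size between $1$ and $d/2$. For every profile, there are functions satisfying Assumptions 1 and 2 such that, for all $p\in[1,2]$,*
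$$\frac1{K+1}\sum_{k=0}^K\mathbb E\,G_k^p\ \ge\ \frac{c\,(L_1D)^p}{(K^2\log K)^{1/3}}.$$

## 5 Clipped Error Feedback

The next theorem matches Theorem 1, and does so for the stronger, averaged criterion.

**Theorem 3 (Convergence of Normalization and Clipping).** *Let Assumptions 1–3 hold, $p\in[1,2]$ and $N\ge N_0$. Put $S=8L_1D+2L_0/L_1$ and $A_p=\frac1{K+1}\sum_{k=0}^K\mathbb E\,G_k^p$. With $\gamma$ and $\ell$ depending only on $L_0,L_1,D,\alpha,K,p$:*

*(a) ‖EF21‖ satisfies $A_p\le CS^pN^{-1/2}$.*

*(b) Clipping satisfies*
$$A_p\le C_pS^p\cdot\begin{cases}N^{-p/2},&p\le4/3,\\ (N^2\log N)^{-1/3},&p>4/3,\end{cases}$$
*where $C_p$ depends only on $p$.*

*(c) If the compressors are deterministic, clipping satisfies $A_2\le CS^2/N$.*

For $p>4/3$ and $L_0\le L_1^2D$, Theorem 1 and part (b) agree up to a factor depending only on $p$. The optimal tuning caps the step length at order $\frac{\alpha}{L_1}(\log N/N)^{1/3}$. This lies between the order $K^{-1/2}$ used by ‖EF21‖ and the constant cap that suffices on one node.

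## 6 Error Feedback with Client-Norm Normalization (CN-EF21)

A radial rule cannot see client gradients that cancel, although they determine the curvature and the compression error. The server can see them through the individual estimators.

> **Algorithm 2: CN-EF21**
>
> Run Algorithm 1 with step 2 replaced by
> $$x^{k+1}=x^k-\frac{\theta}{400}\cdot\frac{g^k}{L_0+\frac{L_1}n\sum_{i=1}^n\|g_i^k\|}.$$

No extra communication is needed if the server stores each $g_i^k$. Otherwise, each client sends one extra scalar.

**Theorem 4 (Convergence of CN-EF21).** *Let Assumptions 1–3 hold and $\delta^0=f(x^0)-\inf f$. Then Algorithm 2 satisfies*
$$\sum_{k=0}^\infty\mathbb E\,G_k^2\le\frac{4000\,\delta^0\,(L_0+4L_1^2D)}{\theta}.$$

This gives (1) for all $K$ at once, and it implies $\nabla f(x^k)\to0$ almost surely. Unlike ‖EF21‖, the method needs $L_0$, $L_1$ and $\alpha$, but it does not need $K$. It does not need $D$ either.

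**Comparison with simpler settings.** The lower bound requires all three features of the problem. A radial rule achieves $O(1/N)$ in mean square in each of these cases:

- $L_1=0$, by (1);
- deterministic compressors, by Theorem 3(c);
- $n=1$, where Algorithm 2 is itself radial.

## 7 Conclusion and Future Works

Under generalized smoothness, the EF21 rate holds up to the moment $p=1$ with normalization, up to $p=4/3$ with the best radial rule, and up to $p=2$ with client-norm normalization.

Our lower bounds are statements about moments, and they concern profiles that stay fixed during a run. They do not cover time-varying or history-dependent stepsizes. A factor $\sqrt{\log N}$ remains between our bounds for ‖EF21‖, and we have not treated stochastic gradients.

## Appendix A: Lemmas

Lemmas 1 and 2 are used for the lower bounds, and Lemmas 3 and 4 for the upper bounds.

Write $w=(x,y,z)\in\mathbb R^3$. Call $F:\mathbb R^3\to(0,\infty)$ *tame* if $F(0)\le30$, $\nabla F$ is locally Lipschitz, $\|\nabla F\|\le15F$, and $\|\nabla^2F\|\le15F$ almost everywhere. For $t=(t_0,t_1,t_2)$, define two clients by
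$$f_\pm(w,t)=F(w)\,e^{\pm\chi},\qquad \chi=t_0+\sin t_1\cos z+\sin t_2\sin z.$$
Their gradients at $t=0$ are
$$\nabla f_\pm(w,0)=\big(\nabla F(w),\ \pm b(w)\big),\qquad b(w)=F(w)\,(1,\cos z,\sin z).\tag{3}$$
So the gradient of their average at $t=0$ is $(\nabla F(w),0)$. If $F$ depends only on $x$, we may instead take $\chi=t_0$ and work in dimension two.

**Lemma 1.** *There is an absolute constant $\hat L$ such that, for every tame $F$, the functions $f_\pm$ satisfy Assumption 2 with constants $(0,\hat L)$. Consequently, it suffices to prove Theorems 1 and 2 for such pairs started at the origin, with the factor $(L_1D)^p$ omitted.*

*Proof.* Let $\psi=\log F\pm\chi$. Its gradient is bounded by $C$ and is $C$-Lipschitz. Also $\|\nabla\psi\|\ge|\partial_{t_0}\psi|=1$. Along any unit-speed segment, $\nabla f_\pm=e^\psi\nabla\psi$ is absolutely continuous, with derivative of norm at most
$$e^\psi(C\|\nabla\psi\|+C)\le2C\|\nabla f_\pm\|.$$
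Integrating gives the first claim.

For general parameters, take $f_{1,2}(v)=\frac n2\cdot\frac D{30}f_\pm(L_1v/\hat L)$ and $f_i=0$ for $i>2$. These functions are nonnegative and satisfy Assumptions 1 and 2. The gradient of the average is multiplied by $\lambda=L_1D/(30\hat L)$.

A run with profile $s$ on this instance is a rescaled run on $(f_+,f_-)$ with profile $r\mapsto(L_1/\hat L)s(\lambda r)$. This profile does not depend on $F$, and it is regular, or constant on $(0,\infty)$, whenever $s$ is. The compressors are conjugated by a scalar, which preserves Assumption 3 and leaves sparsification unchanged. All compressors we use map $0$ to $0$, so the extra clients have no effect. ∎

**Lemma 2.** *If $s(u)\ge u$ for some $u\in(0,1]$, there is a tame $F=F(x)$ with $F'(k\,s(u))=-u$ for all integers $k$.*

*Proof.* Let $\kappa=2\pi\lceil s(u)/u\rceil/s(u)\in[2\pi/u,4\pi/u]$ and $F(x)=2-\frac u\kappa\sin\kappa x$. Then $F\ge1$, $|F'|\le1$, $|F''|\le4\pi$, and $\kappa s(u)\in2\pi\mathbb Z$. ∎

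For the upper bounds, we use two inequalities from Khirirat et al. (2024, Lemmas 1 and 2), the first of which is due to Chen et al. (2023). Under Assumptions 1 and 2,
$$\|\nabla f_i(y)-\nabla f_i(x)\|\le(L_0+L_1\|\nabla f_i(x)\|)\,e^{L_1\|y-x\|}\|y-x\|,\tag{4}$$
$$\frac1n\sum_i\|\nabla f_i(x)\|\le8L_1\Big(f(x)-\frac1n\sum_if_i^{\inf}\Big)+\frac{L_0}{L_1}.\tag{5}$$
Define
$$W(x)=f(x)-\frac1n\sum_if_i^{\inf}+\frac{L_0}{4L_1^2},\qquad\Gamma(x)=\frac{L_0}{L_1}+\frac1n\sum_i\|\nabla f_i(x)\|.$$
In all upper-bound proofs, we rescale the variable so that $L_1=1/8$. This preserves $W$ and divides gradients by the original $8L_1$. We write $W_k=W(x^k)$, $\Gamma_k=\Gamma(x^k)$, and
$$\sigma_k=\|x^{k+1}-x^k\|,\qquad Q_k=\frac1n\sum_i\|g_i^k-\nabla f_i(x^k)\|\ \ge\ \|g^k-\nabla f(x^k)\|.$$
The expectation $\mathbb E_k$ is conditioned on the history up to the $g_i^k$, which determines $x^{k+1}$.

**Lemma 3.** *We have $\|\nabla f\|\le\Gamma\le W$. If $\sigma=\|y-x\|\le1$, then $W(y)\le e^\sigma W(x)$, $\ \Gamma(y)\ge(1-\sigma)\Gamma(x)$, and*
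$$\frac1n\sum_i\|\nabla f_i(y)-\nabla f_i(x)\|\le\Gamma(x)\sigma,\qquad|W(y)-W(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac12\Gamma(x)\sigma^2.$$

*Proof.* Inequality (5) gives $\Gamma\le W$. Hence $\|\nabla\log W\|\le1$, which bounds $W(y)$. Averaging (4) and using $e^{1/8}/8\le1$ gives the first displayed inequality. That inequality implies the bound on $\Gamma(y)$ and, by integration, the second displayed inequality. ∎

**Lemma 4.** *If $\sigma_k\le1$, then $(\mathbb E_kQ_{k+1}^2)^{1/2}\le(1-\theta)(Q_k+\Gamma_k\sigma_k)$.*

*Proof.* By Minkowski's inequality and Assumption 3, the left-hand side is at most $\frac{1-\theta}n\sum_i\|\nabla f_i(x^{k+1})-g_i^k\|$. Apply the triangle inequality and Lemma 3. ∎

## Appendix B: Lower Bound for Radial Rules (Theorem 1)

We prove both statements together, with the following parameters.

| | $\mu$ | $r$ | $T$ |
|---|---|---|---|
| General profile | $(\log N/N)^{1/3}$ | $1$ | $2+\log(1/\mu)$ |
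| ‖EF21‖ | $2(\log N/N)^{1/2}$ | $\mu$ | $0$ |

In both cases, set
$$\rho=\frac1{24\mu N},\qquad\epsilon=\sqrt\rho,\qquad\ell=s(1)=s(r).$$
By Lemma 1, it suffices to show that $\mathbb E\,G_k^p\ge c\rho$ for all $k\le K$.

The hypothesis gives $N\le K\le N^2$. For large $N_0$, we therefore have $N^{-1/2}\le\mu\le\frac16$ and $\frac12K^{-1/2}\le\epsilon\le N^{-1/4}\le\frac12$, as well as
$$\epsilon\big(2+3\log(16K^2)\big)\le1,\qquad3+\frac{\log(1/\mu)}\epsilon\le\frac1{2\rho},\qquad12\mu^2N\ge\frac T\mu+14\log K.\tag{6}$$
For the last inequality in the general case, note that $T\le\log N=\mu^3N$.

### B.1 Two Degenerate Cases

Suppose $s(\epsilon/2)<1/K$. Use identity compressors and $F=e^{-\epsilon x/2}$. The iterates stay in $0\le x\le1$ up to time $K$, so $G_k\ge\epsilon/4$.

Suppose $s(u)\ge u$ for some $u\in[\epsilon/2,1]$. Identity compressors and Lemma 2 give $G_k=u$ for all $k$.

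In both cases $G_k^p\ge\rho/16$. From now on we assume
$$1/K\le s(u)\le u\qquad\text{for all }u\in[\epsilon/2,1].\tag{7}$$
In particular, $0<\ell\le1$.

### B.2 The Function

With $v_+=\max\{v,0\}$, let
$$F(x,y,z)=e^{-\epsilon x}+e^{-y^2/2}+P(z),\qquad P(z)=\exp\int_0^z\min\{v_+,\ 1,\ \mu+(T-v)_+\}\,dv.$$
We have $P\ge1$, $0\le P'\le P$, and $|P''|\le2P$ almost everywhere, so $F$ is tame. Moreover, $P'(0)=0$ and
$$\begin{aligned}
&P'(z)\le e^T&&\text{for }z\le T,\\
&P'(z)\le\mu P(z)\ \text{ and }\ r\le\mu P(z)&&\text{for }z\ge T,\\
&P'(z)\ge\mu e^{\mu(z-1)}&&\text{for }z\ge1.
\end{aligned}\tag{8}$$
For $r\le\mu P$ in the general case, note that the integrand equals $1$ on $[1,T-1]$. Hence $P(T)\ge e^{T-2}=1/\mu$.

All trajectories constructed below stay in $t=0$. We write their iterates as $w_k=(x_k,y_k,z_k)$, and $\mathbf e_y,\mathbf e_z$ for coordinate vectors.

### B.3 Ridge Paths

Let $\bar\xi=\epsilon/(8K)$ and $\xi\in[0,\bar\xi]$. The *ridge path* $\xi$ is the run in which all messages are exact, except that $-2\xi\mathbf e_y$ is added to the message of client $+$ at iteration 1. Thus $g^1=\nabla F(w_1)-\xi\mathbf e_y$, and $g^k=\nabla F(w_k)$ for $k\ne1$.

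Put $h_k=s(\|g^k\|)/\|g^k\|$. Then $z_k=0$, $y_0=y_1=0$, $y_2=h_1\xi$, and
$$x_{k+1}=x_k+h_k\epsilon e^{-\epsilon x_k}\quad(k\ge0),\qquad y_{k+1}=y_k\big(1+h_ke^{-y_k^2/2}\big)\quad(k\ge2).$$
We always have $0<\|g^k\|\le1$. So each step has length at most $\ell$, and $y_k$ is continuous in $\xi$. It is also nondecreasing in $k$.

Let $k_*$ be the first time at which $y_k\ge1$ on the path $\bar\xi$.

**Claim.** *On the path $\bar\xi$, we have $x_k\le1$, and hence $G_k\ge\epsilon/2$, for all $k<k_*$.*

We use induction. The cases $k=0,1$ hold because $x_1=s(\epsilon)\le\epsilon$. Let $2\le k<k_*$, and suppose $x_j\le1$ for $j<k$. Then $\|g^j\|\in[\epsilon/2,1]$, so (7) gives $1/K\le h_j\le1$. Since $\|g^1\|\le2\epsilon$, (7) also gives
$$y_2\ge\frac{\bar\xi}{2\epsilon K}=\frac1{16K^2}.$$
For $2\le j<k$, we have $y_{j+1}\ge y_j(1+0.6h_j)\ge y_je^{h_j/3}$. As $y_k<1$, it follows that $\sum_{j=2}^{k-1}h_j\le3\log(16K^2)$. By (6), $x_k\le\epsilon\sum_{j<k}h_j\le1$. This proves the claim. The bound on $\sum h_j$ also shows that $k_*<\infty$.

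Now fix $k\ge k_*$. We have $y_k=0$ for $\xi=0$, and $y_k\ge1$ for $\xi=\bar\xi$. By continuity, some $\xi$ gives $y_k=1$. That path stays in $y\in[1,2]$ for the $\nu=\lfloor1/\ell\rfloor+1$ iterations starting at $k$. Its gradient norm there is at least $2e^{-2}>1/4$.

Apply this at the times $k_*+(j-1)\nu$ for $j=1,\dots,J$, where $J=\lceil1/\rho\rceil$. We obtain $\xi_1,\dots,\xi_J$ with the following property:
$$\text{for each }k\le\frac1{\rho\ell},\quad G_k\ge\frac\epsilon2\text{ on the path }\bar\xi,\ \text{ or }\ G_k\ge\frac14\text{ on some path }\xi_j.\tag{9}$$

Let $v$ be the input of client $+$ at iteration 1. Define $\mathcal C^1(v)=v-2\xi\mathbf e_y$, and let $\mathcal C^1$ be the identity elsewhere. Here $\xi$ equals $0$, $\bar\xi$, or a uniformly chosen $\xi_j$, each with probability $1/3$.

By (3), the $t_0$-coordinate of $v$ has magnitude $1-e^{-\epsilon x_1}\ge\epsilon/(2K)$. The input of client $-$ has the opposite $t_0$-coordinate, so it is transmitted exactly. Since $2\xi\le\|v\|/2$, Assumption 3 holds for $\mathcal C^1$.

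If $\ell<24\alpha\mu$, then $1/(\rho\ell)>K$. Taking all other compressors to be the identity, (9) proves the theorem. It remains to treat the case
$$\ell\ge24\alpha\mu.\tag{10}$$

### B.4 The Climbing Path

This path follows the ridge path $\xi=0$ up to the point $w_{k_1}$. We take $k_1=2$ for a general profile, and $k_1=\lceil\log(1/\mu)/(\epsilon\ell)\rceil\ge2$ for ‖EF21‖. In both cases,
$$\epsilon e^{-\epsilon x_{k_1}}\le r,\qquad F(w_{k_1-1})-F(w_{k_1})\ge\mu\cdot\frac\epsilon{2K}\ge K^{-3}.\tag{11}$$
The second inequality holds because $e^{-\epsilon x_{k_1-1}}\ge\mu$ and the last step has length in $[1/K,1]$.

For $k\ge k_1$, set
$$w_k=(x_{k_1},\,0,\,(k-k_1)\ell),\qquad b_k=b(w_k),\qquad P_k=P(z_k).$$
Let $u_k$ be the unit vector along $b_{k+1}-b_k$, and define
$$M=3e^T(1+2\alpha)^{T/\ell},\qquad B_k=3\mu P_k+M(1+2\alpha)^{-(k-k_1)}.$$
We prescribe the estimators
$$g_\pm^k=\big(-r\mathbf e_z,\ \pm(b_k-B_ku_k)\big),\qquad k\ge k_1.\tag{12}$$
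Their average is $(-r\mathbf e_z,0)$ and $s(r)=\ell$, so they generate the iterates $w_k$. We now show that contractive compressors can produce them.

Let $a_k=\|\nabla F(w_k)+r\mathbf e_z\|$. By (11), $a_k\le2r+P'(z_k)$. By (8), this is at most $3\mu P_k$ if $z_k\ge T$, and at most $3e^T$ if $z_k<T$. In the latter case $k-k_1<T/\ell$. Hence
$$a_k\le B_k\qquad\text{for all }k\ge k_1.\tag{13}$$

**Iterations $k>k_1$.** Put $c_k=\|b_k-b_{k-1}\|$. The first coordinate of $b$ gives $c_k\ge P_k-P_{k-1}$. The other two give $c_k\ge F(w_k)\sin\ell\ge\ell P_k/2$. Averaging these bounds and using $\mu\le1/6$ and (10), we get
$$c_k\ge3\mu(P_k-P_{k-1})+6\alpha\mu P_k=(1+2\alpha)B_k-B_{k-1}.\tag{14}$$

By (3) and the choice of $u_{k-1}$, the compressor inputs are
$$v_\pm^k=\big(\nabla F(w_k)+r\mathbf e_z,\ \pm(c_k+B_{k-1})u_{k-1}\big).$$
These two vectors are distinct. Define $\mathcal C^k(v_\pm^k)=g_\pm^k-g_\pm^{k-1}$, and let $\mathcal C^k$ be the identity elsewhere. The squared compression error at $v_\pm^k$ is $a_k^2+B_k^2$.

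For $\alpha\le1/2$, we have $1+\alpha\le(1-\alpha)(1+2\alpha)^2$. So (13) and (14) give
$$a_k^2+B_k^2\le(1-\alpha)a_k^2+(1+\alpha)B_k^2\le(1-\alpha)\big(a_k^2+(c_k+B_{k-1})^2\big)=(1-\alpha)\|v_\pm^k\|^2.$$
Thus $\mathcal C^k$ is deterministic and contractive. It does not affect the ridge paths, because their inputs have zero $z$-coordinate, while $v_\pm^k$ has $z$-coordinate $P'(z_k)+r>0$.

**Iteration $k_1$.** On the path $\xi=0$, the two inputs have opposite $t_0$-coordinates, of magnitude at least $K^{-3}$ by (11). With probability
$$\pi_0=\frac{K^{-6}}{16M^2},$$
let $\mathcal C^{k_1}$ map these inputs to the messages that produce (12), and fix all other inputs. Otherwise, let it be the identity. Since $B_{k_1}\le2M$, the expected squared error is at most $2B_{k_1}^2\pi_0\le K^{-6}/2$. So Assumption 3 holds.

All remaining compressors are the identity.

### B.5 Proof of Theorem 1

With shared or independent draws, both clients use the identity at iteration $k_1$ with probability at least $1/4$. For $k\le1/(\rho\ell)$, property (9) therefore gives
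$$\mathbb E\,G_k^p\ge\frac1{12}\min\Big\{\frac\rho4,\frac1{16J}\Big\}\ge\frac\rho{384}.$$

For later times we use the climbing path. By (10),
$$\log M\le\log3+T+\frac{2\alpha T}\ell\le\log3+\frac T{4\mu}.$$
For large $N_0$, the climbing path thus has probability at least $\pi_0^2/3\ge K^{-13}e^{-T/\mu}$.

Let $k>1/(\rho\ell)$. Since $k_1\ell\le2+\log(1/\mu)/\epsilon$, (6) gives $z_k-1\ge1/(2\rho)=12\mu N$ on this path. By (8), $\mu\ge1/K$ and (6),
$$\mathbb E\,G_k\ge K^{-14}\exp\big(12\mu^2N-T/\mu\big)\ge1.$$
Jensen's inequality gives $\mathbb E\,G_k^p\ge1$. ∎

## Appendix C: Lower Bound with Random Sparsification (Theorem 2)

Use $f_\pm=F(x)e^{\pm t_0}$, independent of any further coordinates. The clients keep the same coordinates, so the $t_0$-components of their estimators always cancel. The iterates therefore stay on the $x$-axis. The scalar estimator is $g^k=F'(x_k)$ if the $x$-coordinate is kept, and $g^k=g^{k-1}$ otherwise. The coordinate is dropped with probability at least $1/2$, independently over $k$.

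Let $\ell=s(1)$ and $\ell_*=4(\log K/K)^{1/3}$. If $\ell\ge1$, Lemma 2 gives $G_k=1$ for all $k$. Assume $\ell<1$, and define
$$A=(-\infty,1]\cup\{k\ell:\ k\in\mathbb N,\ k\le K-1,\ k\ell\ge\log K\},$$
$$U(x)=\int_0^x\min\{1,\operatorname{dist}(v,A)\}\,dv,\qquad F(x)=30e^{U(x)}-x.$$

We have $U\ge0$, and $U'=1$ on $[2,\log K-1]$ and on $[K,\infty)$. Checking the ranges $x\le\log K$, $\log K\le x\le K$ and $x\ge K$ gives $x\le e^3e^{U(x)}$. Hence $F\ge9e^U$, while $|F'|\le31e^U$ and $|F''|\le60e^U$ almost everywhere. So $F$ is tame. Also, $F'=-1$ on $A$.

**Case $\ell\le\ell_*$.** We have $x_k=k\ell$ and $G_k=1$ as long as $k\ell\le1$. The average is thus at least $1/(\ell_*(K+1))$, which is the claimed bound.

**Case $\ell_*<\ell<1$.** Let $j=\lceil(\log K)/\ell\rceil$, which is at most $K/2-1$ for large $K$. With probability at least $K^{-1/\ell}$, the $x$-coordinate is dropped at iterations $1,\dots,j-1$. On this event, $g^k=-1$ for all $k<K$, because $k\ell\in A$ for $j\le k<K$. So $x_K=K\ell$.

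Between consecutive lattice points of $A$, the function $U$ increases by $\ell^2/4$. Hence
$$U(K\ell)\ge\frac{K\ell^2}8\ge\frac{8\log K}\ell,\qquad U'(K\ell)=\ell.$$
It follows that $F'(x_K)\ge\ell K^{8/\ell}$ on this event. Therefore $\mathbb E\,G_K\ge\ell K^{7}\ge K+1$, and the average of $\mathbb E\,G_k^p$ is at least $1$. ∎

## Appendix D: Convergence of Normalization and Clipping (Theorem 3)

After the rescaling of Appendix A, divide all functions by $D+L_0/(4L_1^2)$ and add $1$ to $W$. Gradients have now been divided by $S$ in total. We have $W\ge1$ and $W_0\le2$, and Lemmas 3 and 4 remain valid.

Let $s(r)=\min\{\gamma r,\ell\}$, where $\gamma=\infty$ stands for normalization. Put
$$H(r)=r\,s(r),\qquad R=\frac\theta{20\gamma}.$$
The function $H$ is nondecreasing and $u\mapsto H(\sqrt u)$ is concave. For $\lambda\in[0,1]$ and $0\le a\le b$,
$$H(\lambda r)\le\lambda H(r),\qquad H(2r)\le4H(r),\qquad H(b)-H(a)\le2s(b)(b-a).$$

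### D.1 Auxiliary Lemma

**Lemma 5.** *For $2\le m\le\theta/(100\ell)$, let $Z_k^{(m)}=W_k^m+\frac{5m}\theta W_k^{m-1}H(Q_k)$. Then*
$$\mathbb E_kZ_{k+1}^{(m)}\le Z_k^{(m)}-\frac m{12}W_k^{m-1}H(G_k)+\frac{11m\ell^2}\theta W_k^m\,\mathbf 1\{W_k>R\}.$$

*Proof.* Drop the index $k$. Write $r=\|g\|$, $\sigma=s(r)\le\ell$ and $\omega=W_{k+1}-W$.

*The objective.* Splitting according to whether $Q\le r/2$ gives $\sigma Q\le\frac12H(r)+2H(Q)$. Also,
$$\langle\nabla f(x^k),x^{k+1}-x^k\rangle\le-H(r)+\sigma Q,\qquad\sigma G\le H(r)+\sigma Q.$$
By Lemma 3,
$$\omega\le-\tfrac12H(r)+2H(Q)+\tfrac12W\sigma^2,\qquad|\omega|\le\tfrac32H(r)+2H(Q)+\tfrac12W\sigma^2.$$
Lemma 3 also gives $|\omega|\le\frac32W\ell$, so $m|\omega|/W\le1/50$. We use $(1+u)^m\le e^{mu}\le1+mu+m^2u^2$, valid for $|mu|\le1$, to obtain
$$\frac{W_{k+1}^m-W^m}{mW^{m-1}}\le\omega+\frac{|\omega|}{50}\le-0.47H(r)+2.04H(Q)+0.51W\sigma^2.\tag{15}$$

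*The error.* By Jensen's inequality and Lemma 4, $\mathbb E_kH(Q_{k+1})\le H((1-\theta)(Q+W\sigma))$. If $W\sigma\le\theta Q/2$, this is at most $(1-\theta/2)H(Q)$. Otherwise the argument of $H$ is at most $3W\sigma/\theta$, and we apply the increment bound with $a=(1-\theta)Q$. In both cases,
$$\mathbb E_kH(Q_{k+1})\le(1-\theta/2)H(Q)+2W\sigma\,s(3W\sigma/\theta).\tag{16}$$

*Combination.* By Lemma 3, $W_{k+1}^{m-1}\le e^{m\ell}W^{m-1}\le(1+\theta/50)W^{m-1}$. Together with (15) and (16), this gives
$$\frac{\mathbb E_kZ_{k+1}^{(m)}-Z_k^{(m)}}{mW^{m-1}}\le-0.47H(r)-0.36H(Q)+X,$$
where
$$X=0.51W\sigma^2+\frac{10.2}\theta W\sigma\,s\Big(\frac{3W\sigma}\theta\Big).$$
We always have $X\le11W\ell^2/\theta$. If $W\le R$, then $\sigma^2\le\gamma H(r)$ gives
$$X\le\big(0.51\gamma W+30.6\gamma^2W^2/\theta^2\big)H(r)\le0.11H(r).$$
Finally, $G\le r+Q$ implies $H(G)\le4H(r)+4H(Q)$, which completes the proof. ∎

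### D.2 Proof of Theorem 3

Assume $\ell\le\theta/200$; each choice below satisfies this for large $N_0$. Let
$$Z_k=Z_k^{(2)},\qquad\kappa=\frac{22\ell^2}\theta,\qquad\tau=\min\{k:W_k>R\},\qquad\Sigma=\sum_{k=0}^K\mathbb E[W_kH(G_k)].$$

Lemma 5 gives $\mathbb E_kZ_{k+1}\le(1+\kappa)Z_k$. Conditioning on the value of $\tau$, we get for $k\le K$
$$\mathbb E[W_k^2\mathbf 1\{W_k>R\}]\le\mathbb E[Z_k\mathbf 1\{\tau\le k\}]\le(1+\kappa)^k\,\mathbb E[Z_\tau\mathbf 1\{\tau\le K\}].$$
Summing Lemma 5 with $m=2$ and using $Z_0\le4$ yields
$$\Sigma\le24+6e^{\kappa(K+1)}\,\mathbb E[Z_\tau\mathbf 1\{\tau\le K\}].\tag{17}$$

If $\gamma G\le\ell$, then $G^2\le WH(G)/\gamma$. Otherwise $G^p\le WG=WH(G)/\ell$. By Jensen's inequality,
$$A_p\le\Big(\frac\Sigma{\gamma(K+1)}\Big)^{p/2}+\frac\Sigma{\ell(K+1)}.\tag{18}$$

**Part (a).** Take $\gamma=\infty$ and $\ell=\sqrt{\theta/(22(K+1))}$. Then $\tau=0$ and $\kappa(K+1)=1$, so $\Sigma\le24(1+e)$. By (18), $A_p\le CN^{-1/2}$.

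**Part (b).** For $2<R\le2N$, take
$$\gamma=\frac\theta{20R},\qquad\ell=\Big(\frac{\theta^2\log(R/2)}{4400(K+1)}\Big)^{1/3},\qquad m=\frac\theta{100\ell}.$$
For large $N_0$ we have $m\ge4$. By Lemma 5, $Z^{(m)}_{\min\{k,\tau\}}$ is a nonnegative supermartingale with initial value at most $2^m$. Since $Z_\tau^{(m)}\ge R^{m-2}Z_\tau$,
$$\mathbb E[Z_\tau\mathbf 1\{\tau\le K\}]\le4(2/R)^{m-2}\le4\exp\Big(-\frac{\theta\log(R/2)}{200\ell}\Big)=4e^{-\kappa(K+1)}.$$
So (17) gives $\Sigma\le48$, and (18) gives
$$A_p\le C\Big[(R/N)^{p/2}+\big(N^2\log(R/2)\big)^{-1/3}\Big].$$
For $p\le4/3$, choose $R=4$. For $p>4/3$, choose $R=2N^a$ with $a=\frac12-\frac2{3p}>0$. The first term is then $O(N^{-p/4-1/3})$, and $p/4+1/3>2/3$. Both claimed bounds follow.

**Part (c).** Take $R=2$, $\gamma=\theta/40$ and $\ell=\theta/200$. With deterministic compressors, Lemma 5 gives $W_k^2\le Z_k\le4$ by induction. So $\tau=\infty$ and $\Sigma\le24$. By (18), $A_2\le C/N$.

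Undoing the scaling multiplies $A_p$ by $S^p$. ∎

## Appendix E: Convergence of CN-EF21 (Theorem 4)

We use only the rescaling of Appendix A. The update becomes
$$x^{k+1}=x^k-\eta\,\frac{g^k}{\hat\Gamma_k},\qquad\eta=\frac\theta{50},\qquad\hat\Gamma_k=\frac{L_0}{L_1}+\frac1n\sum_i\|g_i^k\|.$$
Let $\beta_k=W_k/\Gamma_k\ge1$, and drop the index $k$. We have $\sigma\le\eta$ and $|\hat\Gamma-\Gamma|\le Q$. Hence
$$\Gamma\sigma\le\eta\|g\|+\eta Q\le\eta(G+2Q).\tag{19}$$

*The error.* Lemma 4, (19) and Young's inequality give
$$\mathbb E_kQ_{k+1}^2\le(1-\theta)^2\big((1+2\eta)Q+\eta G\big)^2\le(1-\theta)e^{4\eta}Q^2+\frac{\eta^2}\theta G^2.$$
By Lemma 3, $\beta_{k+1}\le e^\eta\beta/(1-\eta)\le e^{3\eta}\beta$. Since $(1-\theta)e^{7\eta}\le1-\theta/2$,
$$\mathbb E_k[\beta_{k+1}Q_{k+1}^2]\le\beta\Big[\Big(1-\frac\theta2\Big)Q^2+\frac{2\eta^2}\theta G^2\Big].\tag{20}$$

*The objective.* Let $I=\langle\nabla f(x^k),x^{k+1}-x^k\rangle$. If $Q\le G/2$, then $\langle\nabla f(x^k),g\rangle\ge G^2/2$ and $\hat\Gamma\le\frac32\Gamma$, so $I\le-\eta G^2/(3\Gamma)$. If $Q>G/2$, then (19) gives $I\le G\sigma\le8\eta Q^2/\Gamma$. In both cases,
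$$I\le\frac\eta\Gamma\Big(10Q^2-\frac{G^2}3\Big).$$

By Lemma 3, $\omega=W_{k+1}-W$ satisfies $\omega\le I+\frac12\Gamma\sigma^2$ and $|\omega|\le\frac32\Gamma\sigma$. Using (19) and $\eta\le1/50$,
$$W_{k+1}^2-W^2=2W\omega+\omega^2\le2WI+4\beta(\Gamma\sigma)^2\le\eta\beta\Big(21Q^2-\frac{G^2}2\Big).\tag{21}$$

*Combination.* Define $\Phi_k=W_k^2+\frac{42\eta}\theta\beta_kQ_k^2$. By (20) and (21),
$$\mathbb E_k\Phi_{k+1}\le\Phi_k-\eta\beta_k\Big(\frac12-\frac{84\eta^2}{\theta^2}\Big)G_k^2\le\Phi_k-0.4\,\eta\,G_k^2.$$
We have $\Phi_0=W_0^2$ and $\Phi_k\ge(W_0-\delta^0)^2$. Summing over $k$ gives
$$\sum_{k=0}^\infty\mathbb E\,G_k^2\le\frac{2\delta^0W_0}{0.4\,\eta}=\frac{250\,\delta^0W_0}\theta.$$
To undo the scaling, multiply by $64L_1^2$ and use $W_0\le D+L_0/(4L_1^2)$. ∎
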